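# Inexact Proximal Point Algorithms and Cutting Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Humes and Silva (2005) considered the proximal point algorithm with a fixed relative error tolerance σ < 1 and regularization parameters bounded above. They proved that, for a proper, lower semi-continuous convex function on ℝⁿ that is bounded below, every cluster point is a minimizer. We give a shorter proof that treats each step as a cutting plane. It needs no estimate of the decrease of the objective, no summation, and no lower bound on the function. Its single lemma also gives the convergence of the Solodov–Svaiter hybrid method for a maximal monotone operator on ℝⁿ that has a zero.

**Keywords:** proximal methods, relative errors, cutting planes, monotone operators

## 1. Introduction

The proximal point algorithm of Martinet (1970) and Rockafellar (1976) replaces a problem by a sequence of regularized ones, which in practice are solved only approximately. Rockafellar's analysis asks for summable errors. Solodov and Svaiter (1999) allowed a constant relative error, at the price of a projection after each step. Humes and Silva (2005) then showed that, in convex minimization, cluster points remain optimal when the projection is omitted.

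Their argument has four stages. Two lemmas about a triangle control an angle and a ratio of lengths. These give a decrease of the objective proportional to the squared norm of a subgradient. Summing the decreases drives the subgradients to zero. Finally, a theorem on the continuity of the subdifferential identifies the cluster points.

Our main purpose is to prove this result, their Theorem 2, more directly. Each step defines a half-space, and both the step and the subgradient are bounded by a multiple of the distance from the current iterate to *any* point of that half-space. A cluster point belongs to all the half-spaces, and the iterates come arbitrarily close to it. This is essentially the whole proof. Our second purpose is to obtain their Theorem 3, on the method with projection, from the same bound.

Section 2 recalls the acceptance criterion and Section 3 proves the bound. Sections 4 and 5 apply it to functions and to operators. Section 6 discusses earlier work and an extension to smooth quasiconvex functions.

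## 2. The proximal point algorithm

Consider the problem

$$\text{minimize } f(x) \quad \text{s.t. } x\in\mathbb R^n, \tag{P}$$

where $f:\mathbb R^n\to(-\infty,+\infty]$ is convex, lower semi-continuous and proper (not identically $+\infty$). We write $g\in\partial f(y)$ when $f(y)$ is finite and

$$f(u)\ge f(y)+\langle g,u-y\rangle\qquad\text{for all } u\in\mathbb R^n. \tag{1}$$

An exact proximal step from $x$, with parameter $\alpha>0$, finds $y$ and $g\in\partial f(y)$ such that $g+\alpha(y-x)=0$. The inexact methods relax this equation. Fix $\sigma\in[0,1)$ for the rest of the paper. We say that a pair $(y,g)$ is *accepted at $x$ with parameter $\alpha$* if

$$\|g+\alpha(y-x)\|\le\sigma\max\{\|g\|,\ \alpha\|y-x\|\}. \tag{AC}$$

## 3. The separation property

To a pair $(y,g)$ we associate the set

$$H(y,g)\stackrel{\rm def}{=}\{z\in\mathbb R^n:\langle g,z-y\rangle\le0\},$$

which is a closed half-space, or all of $\mathbb R^n$ if $g=0$. Put $C\stackrel{\rm def}{=}2/(1-\sigma^2)$.

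**Lemma 1.** *If $(y,g)$ is accepted at $x$ with parameter $\alpha>0$, then every $z\in H(y,g)$ satisfies*

$$\|g\|\le C\alpha\|x-z\|\qquad\text{and}\qquad\|y-x\|\le C\|x-z\|.$$

*In particular, $x\in H(y,g)$ only if $g=0$ and $y=x$.*

**Proof:** Let $v=\alpha(x-y)$ and $M=\max\{\|g\|,\|v\|\}$. By (AC), the inequality $\langle g,z-y\rangle\le 0$, and Cauchy–Schwarz,

$$(1-\sigma^2)M^2\le\|g\|^2+\|v\|^2-\|g-v\|^2=2\alpha\langle g,x-y\rangle\le2\alpha\langle g,x-z\rangle\le2\alpha M\|x-z\|.$$

Hence $M\le C\alpha\|x-z\|$. For the last assertion, take $z=x$. □

## 4. The nonsmooth case

In the first algorithm, the accepted point is itself the next iterate.

**Algorithm 1.** *Inexact Proximal Point Algorithm*

Fix $\bar\alpha>0$.

1. *Initialization:* Pick $x^1\in\mathbb R^n$.
2. *Iteration:* Pick $\alpha_k\in(0,\bar\alpha]$. Find $x^{k+1}$ and $g^{k+1}\in\partial f(x^{k+1})$ such that $(x^{k+1},g^{k+1})$ is accepted at $x^k$ with parameter $\alpha_k$.

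**Theorem 1.** *Let $f:\mathbb R^n\to(-\infty,+\infty]$ be convex, lower semi-continuous and proper. Every cluster point of a sequence generated by Algorithm 1 solves (P).*

**Proof:** Let $H_k=H(x^{k+1},g^{k+1})$. By (1),

$$f(z)\le f(x^{k+1})\quad\Longrightarrow\quad z\in H_k. \tag{2}$$

So if $f(x^k)\le f(x^{k+1})$, then $x^k\in H_k$, and Lemma 1 gives $x^{k+1}=x^k$. Thus $\{f(x^k)\}$ is nonincreasing.

Let $x^k\to\bar x$ along an infinite index set $K$. By lower semi-continuity, $f(\bar x)\le f(x^{k+1})$ for every $k$, so $\bar x$ lies in every $H_k$. Lemma 1 with $z=\bar x$, together with $\alpha_k\le\bar\alpha$, gives $g^{k+1}\to0$ and $x^{k+1}\to\bar x$ along $K$. Hence, for any $u\in\mathbb R^n$,

$$f(\bar x)\le f(x^{k+1})\le f(u)+\langle g^{k+1},x^{k+1}-u\rangle\longrightarrow f(u)\qquad(k\in K).\qquad\square$$

This is Theorem 2 of Humes and Silva (2005), without their assumption that $f$ is bounded below. Their Theorem 1 is the case in which $f$ is continuously differentiable and $\alpha_k=1$.

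## 5. Maximal monotone operators

**Definition 1.** An operator $T:\mathbb R^n\to2^{\mathbb R^n}$ is *monotone* if $\langle y-u,g-w\rangle\ge0$ whenever $g\in T(y)$ and $w\in T(u)$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying this property.

We now seek $x$ with $0\in T(x)$. Without an objective function, we can no longer place a cluster point in all the half-spaces. The projection of Solodov and Svaiter supplies another point to use in Lemma 1, namely the next iterate.

**Algorithm 2.** *Inexact Hybrid Projection-Proximal Point Algorithm*

Fix $\bar\alpha>0$.

1. *Initialization:* Pick $x^1\in\mathbb R^n$.
2. *Iteration:* Pick $\alpha_k\in(0,\bar\alpha]$. Find $\tilde x^k$ and $\tilde g^k\in T(\tilde x^k)$ such that $(\tilde x^k,\tilde g^k)$ is accepted at $x^k$ with parameter $\alpha_k$. Take as $x^{k+1}$ the projection of $x^k$ onto $\{z:\langle\tilde g^k,z-\tilde x^k\rangle=0\}$.

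If $\tilde g^k=0$, then $x^{k+1}=x^k$, and by Lemma 1 this point equals $\tilde x^k$, a zero of $T$.

**Theorem 2.** *Let $T:\mathbb R^n\to2^{\mathbb R^n}$ be maximal monotone with at least one zero. Every sequence generated by Algorithm 2 converges to a zero of $T$.*

**Proof:** Let $H_k=H(\tilde x^k,\tilde g^k)$. By Lemma 1, either $x^k\notin H_k$ or $\tilde g^k=0$. In both cases $x^k-x^{k+1}$ is a nonnegative multiple of $\tilde g^k$. By monotonicity, every zero $x^*$ of $T$ lies in $H_k$, so $\langle\tilde g^k,x^*-x^{k+1}\rangle=\langle\tilde g^k,x^*-\tilde x^k\rangle\le0$. Therefore $\langle x^k-x^{k+1},x^*-x^{k+1}\rangle\le0$, that is,

$$\|x^{k+1}-x^*\|^2+\|x^k-x^{k+1}\|^2\le\|x^k-x^*\|^2. \tag{3}$$

It follows that $\{x^k\}$ is bounded and $x^k-x^{k+1}\to0$. Lemma 1 with $z=x^{k+1}$, together with $\alpha_k\le\bar\alpha$, gives $\tilde g^k\to0$ and $\tilde x^k-x^k\to0$.

Let $\bar x$ be a cluster point of $\{x^k\}$, and let $w\in T(u)$. Passing to the limit along a subsequence in $\langle\tilde x^k-u,\tilde g^k-w\rangle\ge0$ yields $\langle\bar x-u,0-w\rangle\ge0$. Since the pair $(u,w)$ in the graph is arbitrary, maximality gives $0\in T(\bar x)$. By (3) with $x^*=\bar x$, the sequence $\|x^k-\bar x\|$ is nonincreasing. A subsequence tends to zero, so $x^k\to\bar x$. □

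## 6. Final comments

The criterion (AC), the half-space, and the argument around (3) are due to Solodov and Svaiter (1999). Lemma 1 is, in substance, their lower bound on the length of the projection step, restated for an arbitrary point of the half-space. Expanding the squared error is a standard device (see Solodov and Svaiter, 2001). Bounds on the step by the distance to a *solution* are also known, for instance inequality (26) of Louzeiro et al. (2026). For Theorem 2, our only simplification is that Lemma 1 replaces the two triangle lemmas of Humes and Silva.

The step that we believe to be new is in Theorem 1, where the bound is applied to a cluster point that is not yet known to be a solution. The observation that a cluster point satisfies all the cuts is borrowed from the cutting-plane method of Cheney and Goldstein (1959) and Kelley (1960). Comparing the iterates with a point whose value lies below all of theirs is familiar from the analysis of steepest descent (Burachik et al., 1995; Kiwiel and Murty, 1996).

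One could also shorten the proof of Humes and Silva simply by replacing its trigonometry with the expansion of the square. That version would still pass through an estimate

$$f(x^k)-f(x^{k+1})\ge c\,\|g^{k+1}\|^2,\qquad c>0, \tag{4}$$

and the convergence of the objective values. Birge et al. (1998) give a related descent analysis under a different criterion. The proof in Section 4 omits this stage. Until its last line it uses convexity only through (2), so it also works where (4) is false.

**Corollary 1.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and quasiconvex, that is, with convex sublevel sets. If Algorithm 1 is run with $g^{k+1}=\nabla f(x^{k+1})$, then every cluster point $\bar x$ satisfies $\nabla f(\bar x)=0$.*

**Proof:** If $f(z)\le f(y)$, then $f(y+t(z-y))\le f(y)$ for $t\in[0,1]$, so $\langle\nabla f(y),z-y\rangle\le0$. Thus (2) holds. The proof of Theorem 1 then gives $x^{k+1}\to\bar x$ and $\nabla f(x^{k+1})\to0$ along $K$, and $\nabla f$ is continuous. □

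To see that (4) can fail in this setting, take a continuous, integrable $\psi\ge0$ on $\mathbb R$ with $\psi(-k)=1$ for $k=1,2,\dots$, and let $f(t)=\int_{-\infty}^t\psi$. This function is bounded and nondecreasing, hence quasiconvex. The points $x^k=-k$ satisfy (AC) with $\alpha_k=1$ and zero error. The left side of (4) tends to zero, while $g^{k+1}=1$ for every $k$.
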